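# Lighter RUMs: Compression Below the Sampling Rate Implies Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Every Random Utility Model (RUM) on $n$ items can be approximated by $t$ permutations with total variation error $\sqrt{n/t}$ on each slate. We show that this rate in $t$ is the threshold for learning. Suppose that, for even one $t$, a RUM has a $t$-permutation approximation with error below $\epsilon^2/(n^6\sqrt t)$, up to a logarithmic factor. Then it can be learned to error $\epsilon$ on all slates from $\mathrm{poly}(n,t,1/\epsilon)$ adaptive choice queries. The algorithm does not need to know $t$, and it is correct on every RUM. The exponent $1/2$ of $t$ cannot be lowered.

We characterize, up to polynomial factors, the RUMs that beat the sampling rate. We then prove that mixtures of $m$ probits or normal mixed logits, with arbitrary means and covariances, beat it at quasi-polynomial size. They can therefore be learned with $\mathrm{poly}(m)\cdot\exp(\mathrm{polylog}(n/\epsilon))$ queries. These bounds count queries: predicting each slate takes time polynomial in the query bound, but building a single RUM for all slates takes exponential time.

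## 1. Introduction

A user who is offered a slate of items selects one of them. A Random Utility Model explains such choices by a distribution over rankings: the user draws a ranking and takes the best item on offer. RUMs include the multinomial logit (MNL), the probit, and the mixed logit. Ideally, one would run a modest number of choice experiments and then predict behavior on every slate, without committing to a parametric family.

Chierichetti et al. (2021) showed that storage is no obstacle. Sampling $t$ rankings from any RUM gives a *light* RUM whose error is $O(\sqrt{n/t})$ on every slate. Their construction needs complete rankings, however, while an experiment reveals only a winner. The published algorithms for general RUMs use a number of choices exponential in $\sqrt n$ (Chierichetti et al., 2024). In this paper we ask how compressible a RUM has to be before its compressed form can be found from choices.

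**A threshold at the sampling rate.** Let $\mathrm{err}_t(D)$ be the error of the best $t$-permutation approximation of a RUM $D$. Sampling gives $\sqrt t\cdot \mathrm{err}_t(D)\le\sqrt n$. We show that if this quantity drops below a fixed polynomial in $\epsilon/n$ at any one $t$, then $\mathrm{poly}(n,t,1/\epsilon)$ queries suffice (Theorem 7). The statement becomes false if $\sqrt t$ is replaced by $t^{1/2-\alpha}$ for any $\alpha>0$ (Corollary 10).

**Which RUMs are lighter.** Up to polynomial factors, $D$ beats the sampling rate exactly when its winning events lie near a low-dimensional subspace of $L^2(D)$ (Theorem 5). The same condition in $L^1(D)$ is necessary for a learner that is correct on all RUMs to stop early on $D$ (Observation 11).

**Probits and mixed logits.** We prove a quasi-polynomial dimension bound for mixtures of RUMs whose utilities are an arbitrary Gaussian vector plus a few arbitrary independent terms per item (Theorem 15). The resulting learning guarantee needs no separation between components and no bound on the rank or conditioning of the covariances.

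We do not determine the worst-case query complexity of general RUMs, and we do not close the gap between the $L^1$ and $L^2$ conditions. Proofs missing from the main body are in Appendix A.

## 2. Related Work

**Representation.** McFadden & Train (2000) showed that mixed logits approximate all RUMs, and Farias et al. (2013) studied sparse distributions over rankings. Chierichetti et al. (2021) proved that $\tilde\Theta(n^2)$ bits are necessary and sufficient for constant error. Chierichetti et al. (2026b) extended the lower bound to $\ell_\infty$ error.

**Learning.** Guarantees are known for one MNL (Chierichetti et al., 2026a), a uniform mixture of two MNLs (Chierichetti et al., 2018), and one correlated probit (Cherapanamjeri et al., 2026). Sparse models can be reconstructed from *exact* probabilities (Chakrabarty & Huang, 2015; Susan et al., 2022). With sampled choices, Susan et al. obtain polynomial bounds when the frequent rankings are random.

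**Techniques.** Our learner follows the tradition of learning automata from Hankel matrices (Angluin, 1987; Beimel et al., 2000), in the "knows what it knows" style of Li et al. (2008). From Liu & Moitra (2024) we take the idea of projecting onto a convex set so that errors do not compound. Lemma 4 uses the determinant potential of linear bandits (Dani et al., 2008), where misspecification is known to be amplified by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020). Theorem 5(ii) uses control variates, and Theorem 9 uses the familiar hidden parity.

Klivans et al. (2008) approximate an intersection of $N$ halfspaces in Gaussian space by polynomials of degree $\mathrm{poly}(1/\delta)\log N$; see also De et al. (2024). We need $\delta=1/\mathrm{poly}(n)$, where this gives an exponential dimension. Our argument is instead modeled on the switching method (Håstad, 1986; Linial et al., 1993). It uses the degrees-of-freedom identity for projections onto polyhedra (see Meyer & Woodroofe, 2000).

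## 3. Preliminaries

Let $n\ge2$. A *slate* is a non-empty subset of $[n]$, and a *RUM* $D$ is a distribution over the permutations of $[n]$. The *winning distribution* $D_S$ is the law of the highest-ranked item of $S$. We write $\mathrm{dist}(D,D')$ for the maximum over $S$ of the total variation distance between $D_S$ and $D'_S$.

A *query* names a slate $S$ and returns one independent sample from $D_S$. An algorithm *$\epsilon$-learns* $D$ if it outputs a RUM $D'$ with $\mathrm{dist}(D,D')\le\epsilon$.

**Definition 1.** $\mathrm{err}_t(D)$ is the minimum of $\mathrm{dist}(D,D')$ over the RUMs $D'$ supported on at most $t$ permutations.

Hoeffding's inequality, with a union bound over the at most $3^n$ pairs of a slate and a subset of it, gives the sampling bound of Chierichetti et al. (2021):
$$\mathrm{err}_t(D)\le\sqrt{n/t}.\tag{1}$$

For an item $i$ and a set $A\subseteq[n]\setminus\{i\}$, let $e^i_A(\pi)=1$ if $\pi$ ranks $i$ above all of $A$, and let $e^i_A(\pi)=0$ otherwise. We drop $i$ when it is fixed. Norms and inner products of such functions are taken in $L^2(D)$, while $|\cdot|$ denotes the Euclidean norm of a vector. We have
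$$e_\varnothing=1,\qquad e_Ae_B=e_{A\cup B},\qquad \langle e_A,e_B\rangle=D_{A\cup B\cup\{i\}}(i).\tag{2}$$
Thus these inner products can be estimated by queries.

**Definition 2.** $\dim_\delta(D)$ is the least $r\ge1$ such that, for each $i$, some subspace $V_i\subseteq L^2(D)$ of dimension at most $r$ is within distance $\delta$ of every $e^i_A$.

Throughout, $0<\delta\le1/2$, and $c,C$ denote positive absolute constants.

## 4. Lightness and Dimension

For a family $\mathcal A$ of subsets of $[n]\setminus\{i\}$, define the convex set
$$K(\mathcal A)=\Big\{\sum_{A\in\mathcal A}x_Ae_A\ :\ \sum_{A\in\mathcal A}x_A^2\le1\Big\}.$$

**Definition 3.** A sequence $A_1,\dots,A_F$ is *$\delta$-novel* for $i$ if each $e_{A_j}$ is at distance more than $\delta$ from $K(\{A_1,\dots,A_{j-1}\})$. Let $\mathrm{nov}_\delta(D)$ be the largest length of such a sequence, over all $i$.

Let $\ell_\delta=\lceil16\ln(1/\delta)\rceil$.

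**Lemma 4.** If $\dim_{\delta/2}(D)\le t$, or if $\sqrt t\cdot\mathrm{err}_t(D)\le\delta^2/(4\sqrt{\ell_\delta})$, then $\mathrm{nov}_\delta(D)<t\ell_\delta$.

*Proof.* Suppose that a $\delta$-novel sequence of length $F=t\ell_\delta$ exists. Let $G$ be its Gram matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_F$. The ratio of the $j$th leading principal minor of $G+\delta^2I$ to the previous one is
$$\delta^2+\min_x\Big(\Big\|e_{A_j}-\sum_{l<j}x_le_{A_l}\Big\|^2+\delta^2|x|^2\Big).$$
The minimum is at least $\delta^2$: use the first term if $|x|\le1$, and the second otherwise. Hence
$$\sum_j\ln(1+\lambda_j/\delta^2)\ge F\ln2.\tag{3}$$

We claim that $\sum_{j>t}\lambda_j\le F\delta^2/4$. Under the first hypothesis, this sum is at most the sum of the squared distances of the $e_{A_j}$ from $V_i$, and the claim follows.

Under the second hypothesis, let $G'$ be the Gram matrix of the same functions under the best $t$-permutation approximation. It has rank at most $t$, and by (2) its entries are within $\mathrm{err}_t(D)$ of those of $G$. By the Cauchy–Schwarz inequality and the Eckart–Young theorem,
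$$\sum_{j>t}\lambda_j\le\sqrt F\,\|G-G'\|_{\mathrm{Frob}}\le F^{3/2}\,\mathrm{err}_t(D)\le F\delta^2/4.$$

Since $\operatorname{tr}G\le F$, concavity bounds the left side of (3) by $t\ln(1+\ell_\delta/\delta^2)+F/4$. As $\ell_\delta\ge12$, we get
$$\big(\ln2-\tfrac14\big)\ell_\delta\le\ln(1+\ell_\delta)+2\ln(1/\delta)\le\big(\tfrac14+\tfrac18\big)\ell_\delta,$$
a contradiction. ∎

**Theorem 5.** For each RUM $D$:

(i) If $\sqrt t\cdot\mathrm{err}_t(D)\le\delta^2/(4\sqrt{\ell_\delta})$, then $\dim_\delta(D)\le t\ell_\delta$.

(ii) If $\dim_\delta(D)\le r$, then $\sqrt t\cdot\mathrm{err}_t(D)\le Cn^{3/2}\delta$ for every $t\ge Cn^3r^2/\delta^6$.

For (i), take a longest $\delta$-novel sequence for $i$. Its span is within $\delta$ of every $e_A$, and Lemma 4 bounds its length. Part (ii) is proved in Appendix A.1.

## 5. Learning Lighter RUMs

We first give an online algorithm. It is shown slates one at a time and must predict their winning distributions. It makes queries only when it cannot certify its prediction.

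**Theorem 6.** Let $\epsilon,\beta\in(0,1)$ and $\delta=\epsilon/(8n^3)$. There is an algorithm such that, for every RUM $D$ and every (possibly adaptive) sequence of slates, the following hold with probability at least $1-\beta$:

(i) Every prediction is within total variation distance $\epsilon/2$ of the true winning distribution.

(ii) The total number of queries, and the time spent on each slate, are at most $\mathrm{poly}(n,\mathrm{nov}_\delta(D),1/\epsilon,\log(1/\beta))$.

*Proof.* We treat each item $i$ separately. The algorithm keeps a family $\mathcal A$, initially $\{\varnothing\}$. Let $a=|\mathcal A|$ and $K=K(\mathcal A)$, and let $\Pi$ be the nearest-point map onto $K$.

*The table.* The algorithm stores estimates, to within $\zeta=\delta^2/(32a)$, of $\mathbb E[e_{A\cup A'\cup T}]$ for all $A,A'\in\mathcal A$ and all $T\subseteq[n]\setminus\{i\}$ with $|T|\le1$. It rebuilds this table from fresh queries whenever $\mathcal A$ changes. The $j$th table is allowed failure probability $\beta/(2nj^2)$, so it costs $\mathrm{poly}(n,a,1/\delta,\log(j/\beta))$ queries. With probability at least $1-\beta$, all tables for all items are accurate. We assume this from now on.

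*One step.* Let $g\in K$ be given by its coefficients, and let $h=e_{\{s\}}g$. For $g'\in K$, the quantity $\|g'-h\|^2$ is a quadratic form in $2a$ coefficients whose squares sum to at most 2. By (2), the table estimates its matrix entrywise.

Adding $2a\zeta I$ to the estimated matrix makes it positive semidefinite. The resulting form has error at most $8a\zeta=\delta^2/4$. Minimize it over the coefficients of $g'$ to accuracy $\delta^2/2$; this is a convex problem. Since $K$ is convex, the solution satisfies
$$\|g'-\Pi h\|^2\le\|g'-h\|^2-\|\Pi h-h\|^2\le\delta^2.\tag{4}$$
We also obtain an estimate of $\|g'-h\|$ to within $\delta$.

*Prediction.* Given $S=\{i,s_1,\dots,s_k\}$, let $B_l=\{s_1,\dots,s_l\}$ and $g_0=1$. For $l=1,\dots,k$, set $h_l=e_{\{s_l\}}g_{l-1}$, and apply the step above to obtain $g_l\in K$ and an estimate $d_l$ of $\|g_l-h_l\|$.

If every $d_l\le4n\delta$, the test *passes*, and we report the table's estimate of $\mathbb E[g_k]$. Otherwise the test *fails*. We then add $B_1,\dots,B_k$ to $\mathcal A$, rebuild the table, and report its estimate of $\mathbb E[e_{B_k}]=D_S(i)$.

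*Accuracy.* Let $E_l=\|g_l-e_{B_l}\|$. Multiplication by $e_{\{s_l\}}$ does not increase norms, so $\|h_l-e_{B_l}\|\le E_{l-1}$. If the test passes, then $E_l\le E_{l-1}+(4n+1)\delta$. The reported value therefore has error at most $k(4n+1)\delta+\delta\le4n^2\delta=\epsilon/(2n)$. If the test fails, the error is at most $\zeta$.

So the vector of reported values over $i\in S$ is within $\epsilon/2$ of $D_S$ in $\ell_1$. An $\ell_1$-nearest probability vector is within $\epsilon$ of $D_S$ in $\ell_1$, which proves (i).

*Number of failures.* Suppose that every $e_{B_l}$ is within $\delta$ of $K$. The map $\Pi$ is non-expansive, so (4) gives
$$E_l\le\|g_l-\Pi h_l\|+\|\Pi h_l-\Pi e_{B_l}\|+\|\Pi e_{B_l}-e_{B_l}\|\le E_{l-1}+2\delta.$$
Then $d_l\le E_l+E_{l-1}+\delta\le4n\delta$, and the test passes.

Hence each failure adds to $\mathcal A$ some $B_l$ for which $e_{B_l}$ is more than $\delta$ away from $K$. Choosing one such set per failure gives a $\delta$-novel sequence. There are thus at most $\mathrm{nov}_\delta(D)$ failures for each item, and $a\le1+n\cdot\mathrm{nov}_\delta(D)$ throughout. This proves (ii). ∎

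We can now state our main result.

**Theorem 7.** There is an algorithm that, given $\epsilon,\beta\in(0,1)$ and query access to any RUM $D$, does the following with probability at least $1-\beta$. It $\epsilon$-learns $D$, and it makes at most $\mathrm{poly}(n,t,1/\epsilon,\log(1/\beta))$ queries for every $t$ such that
$$\mathrm{err}_t(D)\le\frac{c\,\epsilon^2}{n^6\sqrt{t\ln(2n/\epsilon)}}\qquad\text{or}\qquad\dim_{\epsilon/(16n^3)}(D)\le t.$$

*Proof.* Present all $2^n-1$ slates to the algorithm of Theorem 6. Then solve a linear program to find a RUM whose winning distributions are within $\epsilon/2$ of all the predictions. The RUM $D$ is feasible, and every feasible RUM is within $\epsilon$ of $D$. Under either condition, Lemma 4 gives $\mathrm{nov}_\delta(D)=O(t\log(2n/\epsilon))$. ∎

**Corollary 8.** With probability $0.99$, the algorithm of Theorem 7 $\epsilon$-learns:

(i) every RUM supported on $t$ permutations, with arbitrary weights, using $\mathrm{poly}(n,t,1/\epsilon)$ queries;

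(ii) every RUM with $\mathrm{err}_t(D)\le Mt^{-1/2-\alpha}$ for all $t$, where $M\ge1$ and $0<\alpha\le1$, using $(Mn/\epsilon)^{O(1/\alpha)}$ queries.

## 6. Lower Bounds on the Number of Queries

By (1), every RUM satisfies the hypothesis of Corollary 8(ii) with $\alpha=0$ and $M=\sqrt n$. We now show that the conclusion fails at this endpoint.

**Theorem 9.** Let $1\le k<n$ and $\epsilon<2^{-k-1}/(k+1)$. If an algorithm makes at most $Q$ queries and $\epsilon$-learns every RUM with probability $2/3$, then $Q\ge\binom nk/3$.

*Proof.* Rank the items by increasing values of $x\in[0,1]^n$. Uniform $x$ gives the uniform RUM $U$. Let $\chi=-1$ on $[0,1/2]$ and $\chi=1$ on $(1/2,1]$. For a $k$-set $T$, let $D^T$ be the RUM in which $x$ has density $1+\prod_{j\in T}\chi(x_j)$. Note that $\int_y^1\chi=\min(y,1-y)$.

For $j\notin T$, the probabilities that $j$ wins in $T\cup\{j\}$ under $D^T$ and under $U$ differ by
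$$\int_0^1\min(y,1-y)^k\,dy=\frac{2^{-k}}{k+1}>2\epsilon.$$
So no output is correct for both RUMs.

If $T\not\subseteq S$, then $D^T_S=U_S$. If $T\subseteq S$ and $|S|=s$, conditioning on the value of the winner gives
$$\|D^T_S-U_S\|_1\le(s-k)\int_0^1y^k(1-y)^{s-k-1}dy+k\int_0^1y^{k-1}(1-y)^{s-k}dy\le\frac2{\binom sk},$$
where the first term is absent if $s=k$.

For $T$ chosen u.a.r., $\Pr[T\subseteq S]=\binom sk/\binom nk$. Hence the expected total variation distance on any slate is at most $1/\binom nk$. Couple the runs on $U$ and $D^T$ query by query. For some $T$, they differ with probability at most $Q/\binom nk$, and this probability must be at least $1/3$. ∎

**Corollary 10.** Fix $\alpha,b>0$. No algorithm, even if it is given $t$, can use $\mathrm{poly}(n,t,1/\epsilon)$ queries to $\epsilon$-learn with probability $2/3$ every RUM satisfying $\mathrm{err}_t(D)\le(\epsilon/n)^b\,t^{-1/2+\alpha}$.

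*Proof.* By (1), every RUM qualifies when $t=\lceil(\sqrt n\,(n/\epsilon)^b)^{1/\alpha}\rceil$. For each fixed $\epsilon$, all RUMs would then be learnable with $n^{O(1)}$ queries, with an exponent independent of $\epsilon$. This contradicts Theorem 9 for a large constant $k$. ∎

There is also a partial converse to Theorem 7 for each individual RUM.

**Observation 11.** Suppose that an algorithm $\epsilon$-learns every RUM with probability $0.9$, and that on $D$ it makes at most $Q\ge1$ queries with probability $0.9$. Then some space of dimension at most $nQ^2+1$ is within $2\epsilon$ of every $e^i_A$ in $L^1(D)$.

*Proof.* Let $q(S)$ be the expected number of occurrences of $S$ among the first $Q$ queries on $D$. The operator
$$M=\sum_Sq(S)\sum_{i\in S}e^i_{S\setminus\{i\}}\otimes e^i_{S\setminus\{i\}}$$
on $L^2(D)$ has trace at most $Q$. Let $V$ be spanned by the constant 1 and the eigenvectors of $M$ with eigenvalue at least $1/(nQ)$.

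Take any $W\perp V$ with $|W|\le1$ pointwise. Then $D'=(1+W)D$ is a RUM. By Cauchy–Schwarz, the first $Q$ queries on $D$ and $D'$ can be coupled so that they differ with probability at most
$$\frac12\sum_Sq(S)\sum_{i\in S}\big|\langle W,e^i_{S\setminus\{i\}}\rangle\big|\le\frac12\sqrt{nQ\,\langle W,MW\rangle}\le\frac12.$$
With probability at least $0.2$, both runs then return the same correct output. Hence $|\langle W,e^i_A\rangle|\le2\epsilon$ for all $i$ and $A$. The claim follows from the duality of $L^1$ and $L^\infty$. ∎

## 7. Mixtures of Probits and Mixed Logits

**Definition 12.** A *Gaussian RUM of order $w\ge1$* ranks the items by a utility vector $Z+B\xi$ in which ties have probability zero. Here:

- $Z$ is a Gaussian vector with any mean and any, possibly singular, covariance;
- the coordinates of $\xi$ have arbitrary laws, and are independent of each other and of $Z$;
- each row of the matrix $B$ has at most $w$ non-zero entries.

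Order 1 contains all probits, all MNLs, and all mixed logits with any number of jointly normal coefficients. Each additional independent non-normal coefficient raises the order by at most one.

Let $\gamma$ be the standard Gaussian measure. Our first step shows that a typical point of a polytope with few facets is not much closer to any facet than the barycenter is. The bound does not depend on the dimension.

**Lemma 13.** Let $P$ be an intersection of at most $N$ halfspaces. Suppose that $L\ge\max\{2,\ln(4N)\}$ and $\gamma(P)\ge e^{-L}$, and let $\kappa=c/L^4$. Draw $g$ from $\gamma$ conditioned on $P$. With probability at least $1/2$, every affine function $X$ that is non-negative on $P$ satisfies $X(g)\ge\kappa\,\mathbb E[X(g)]$.

The lemma lets us decide membership in a polytope from a few noisy copies of the point and the exact values of a few constraints. This yields the following.

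**Theorem 14.** Let $X_1,\dots,X_N$ be affine functions on $\mathbb R^d$, with $N\ge2$. There is a subspace of $L^2(\gamma)$ of dimension $\exp(O(\log^C(N/\delta)))$ that is within $\delta$ of $\prod_{s\in S}\mathbf 1[X_s\ge0]$ for every $S\subseteq[N]$.

**Theorem 15.** If $D$ is a mixture of $m$ Gaussian RUMs of order $w$, then
$$\dim_\delta(D)\le m\cdot\exp\big(O((w\log(n/\delta))^C)\big).$$

*Proof.* First let $m=1$, and fix $i$. Write $Z$ as an affine image of a standard Gaussian vector $g$. At most $nw$ coordinates of $\xi$ matter. Write each of them as the quantile function of a uniform variable. Round each uniform variable to the midpoint of its dyadic interval of length $2^{-b}$, where $b=\lceil\log_2(8nw/\delta^2)\rceil$.

The comparison of $i$ with another item depends on at most $2w$ uniform variables, and it is monotone in each. Rounding one variable therefore changes the comparison with probability at most $2^{-b}$. So $e_A$ is within $\delta/2$ of its rounded version $\tilde e_A(g,\omega)$, where $\omega$ consists of $nwb$ uniform bits.

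For fixed $g$, the function $\tilde e_A(g,\cdot)$ is a CNF of width $2wb$. A CNF of width $W$ has Fourier weight at most $\eta$ above degree $O(W\log(1/\eta))$ (Linial et al., 1993; O'Donnell, 2014, Chapter 4). We may thus truncate the expansion in $\omega$ at degree $k=O(wb\log(1/\delta))$, with error $\delta/4$. At most $M=(nwb+1)^k$ characters remain.

For fixed $\omega$, the function $\tilde e_A(\cdot,\omega)$ has the form in Theorem 14, for a list of at most $n2^{2wb}$ affine functions that depends on neither $A$ nor $\omega$. Let $V$ be the space given by that theorem for accuracy $\delta/(4\sqrt M)$.

Each Fourier coefficient of $\tilde e_A$, as a function of $g$, is a signed average of such functions. It is therefore within $\delta/(4\sqrt M)$ of $V$. The products of $V$ with the $M$ characters then span a space within $\delta$ of every $e_A$, and this space has the claimed dimension.

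For a mixture, take the direct sum of these spaces over the disjoint union of the $m$ probability spaces. Finally, take conditional expectations given the permutation. This fixes each $e_A$ and increases neither distances nor dimension. ∎

Theorems 5(ii) and 7 now give the following.

**Corollary 16.** Let $D$ be a mixture of $m$ Gaussian RUMs of order $w$, and let $\epsilon\le1/2$. Then:

(i) $\mathrm{err}_t(D)\le\epsilon/\sqrt t$ for all $t\ge m^2\exp(O((w\log(n/\epsilon))^C))$.

(ii) With probability $0.99$, the algorithm of Theorem 7 $\epsilon$-learns $D$ with $\mathrm{poly}(m)\cdot\exp(O((w\log(n/\epsilon))^C))$ queries.

The bound in (ii) cannot be improved to $\mathrm{poly}(m,n,1/\epsilon)$, even for $w=1$. Indeed, the RUMs in the proof of Theorem 9 are mixtures of at most $2^{k-1}$ RUMs with independent utilities.

## 8. Conclusions

The sampling rate of light RUMs marks a boundary. Compression at that rate holds for every RUM and does not imply learning with polynomially many queries, whereas compression at any polynomially faster rate does. Mixtures of probits and normal mixed logits cross the boundary at quasi-polynomial size.

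Does every RUM cross it at quasi-polynomial size? By Theorem 7, a positive answer would make all RUMs learnable with quasi-polynomially many queries. It would also be useful to avoid the exponential running time in Theorem 7.

## References

Angluin, D. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.

Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. Learning functions represented as multiplicity automata. *JACM*, 2000.

Chakrabarty, D. and Huang, Z. Recognizing coverage functions. *SIAM J. Discrete Math.*, 2015.

Cherapanamjeri, Y., Daskalakis, C., Farina, G., and Mohammadpour, S. Learning correlated reward models: Statistical barriers and opportunities. *ICLR*, 2026.

Chierichetti, F., Kumar, R., and Tomkins, A. Learning a mixture of two multinomial logits. *ICML*, 2018.

Chierichetti, F., Kumar, R., and Tomkins, A. Light RUMs. *ICML*, 2021.

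Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026a.

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., Tani, E., and Tomkins, A. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026b.

Dani, V., Hayes, T., and Kakade, S. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

De, A., Nadimpalli, S., and Servedio, R. Gaussian approximation of convex sets by intersections of halfspaces. *FOCS*, 2024.

Du, S., Kakade, S., Wang, R., and Yang, L. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

Farias, V., Jagabathula, S., and Shah, D. A nonparametric approach to modeling choice with limited data. *Management Science*, 2013.

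Håstad, J. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

Klivans, A., O'Donnell, R., and Servedio, R. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

Li, L., Littman, M., and Walsh, T. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

Linial, N., Mansour, Y., and Nisan, N. Constant depth circuits, Fourier transform, and learnability. *JACM*, 1993.

Liu, A. and Moitra, A. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

McFadden, D. and Train, K. Mixed MNL models for discrete response. *J. Applied Econometrics*, 2000.

Meyer, M. and Woodroofe, M. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

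Susan, F., Golrezaei, N., Emamjomeh-Zadeh, E., and Kempe, D. Active learning for non-parametric choice models. arXiv:2208.03346, 2022.

Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

## A. Missing Proofs

### A.1. Proof of Theorem 5(ii)

*Proof.* Extend the constant 1 to an orthonormal basis of the span of 1 and all the $V_i$. Let $\psi$ be the vector of the other basis functions, so that $\mathbb E|\psi|^2\le nr$. Put $\Lambda=\sqrt{nr}/\delta$. The event $H=\{|\psi|\le\Lambda\}$ has probability at least $1-\delta^2$. Let $\phi=\psi\mathbf 1_H-\mathbb E[\psi\mathbf 1_H]$, so that $|\phi|\le2\Lambda$.

Fix $i$ and $A$. Let $f=e^i_A-\mathbb E[e^i_A]$ and $v=\mathbb E[f\phi]=\mathbb E[f\mathbf 1_H\psi]$. By Bessel's inequality, $|v|\le1$ and $|v-\mathbb E[f\psi]|\le\delta$. Hence $\|f-v\cdot\psi\|\le2\delta$, and so $\|f-v\cdot\psi\mathbf 1_H\|\le3\delta$. The residual $\rho=f-v\cdot\phi$ therefore has mean zero, norm at most $3\delta$, and absolute value at most $1+2\Lambda$.

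Sample $\pi_1,\dots,\pi_t$ from $D$, and write $\hat{\mathbb E}$ for the sample mean. Give $\pi_j$ the weight $a_j=(1-\hat{\mathbb E}[\phi]\cdot\phi(\pi_j))/t$. Then
$$\sum_ja_jf(\pi_j)=\hat{\mathbb E}[\rho]-\hat{\mathbb E}[\phi]\cdot\big(\hat{\mathbb E}[f\phi]-v\big).$$

There are fewer than $n2^n$ pairs $(i,A)$. By Bernstein's inequality and the vector form of Hoeffding's inequality, with positive probability all of them satisfy
$$|\hat{\mathbb E}[\rho]|=O\big(\delta\sqrt{n/t}+\Lambda n/t\big),\qquad|\hat{\mathbb E}[\phi]|+|\hat{\mathbb E}[f\phi]-v|=O\big(\Lambda\sqrt{n/t}\big).$$

For $t\ge Cn\Lambda^4/\delta^2$, each weight is then at least $1/(2t)$, and $|\sum_ja_jf(\pi_j)|=O(\delta\sqrt{n/t})$. Normalizing the weights gives a RUM in which every winning probability has error $O(\delta\sqrt{n/t})$. Summing over the items of a slate completes the proof. ∎

### A.2. Proof of Lemma 13

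*Proof.* Let $\bar x$ be the barycenter of $\gamma$ conditioned on $P$, and let $P_t=\bar x+t(P-\bar x)$. Each point $x\in P_{1-\kappa}$ satisfies $X(x)\ge\kappa X(\bar x)$ for every affine $X$ that is non-negative on $P$. It thus suffices to show that $\gamma(P_{1-\kappa})\ge\gamma(P)/2$.

In the rest of the proof, $g\sim\gamma$ is unconditioned. Let $p$ be the point of $P_t$ nearest to $g$, let $z=g-p$, and let $h(t)=\mathbb E|z|^2$. Talagrand's (1996) inequality states that $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$. Applied to $\gamma$ conditioned on $P$, it gives $h(1)\le2L$ and $|\bar x|^2\le2L$.

*Few constraints are active.* Let $E$ be the span of the normals of the constraints that are tight at $p$, and let $k=\mathbb E[\dim E]$. We have $z\in E$. The map $g\mapsto z$ is Lipschitz, and almost everywhere its Jacobian is the orthogonal projection $\Pi_E$. Gaussian integration by parts gives $k=\mathbb E[g\cdot z]$.

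There are at most $N^j$ possible spaces of dimension $j$. For each fixed one, $\mathbb E\exp(|\Pi_Eg|^2/4)=2^{j/2}$. Jensen's inequality gives
$$\exp\Big(\tfrac14\mathbb E|\Pi_Eg|^2-k\ln(4N)\Big)\le\sum_{j\ge0}N^j2^{j/2}(4N)^{-j}\le2.$$
So $\mathbb E|\Pi_Eg|^2\le4kL+3$. By Cauchy–Schwarz, $k^2\le h\,(4kL+3)$, and hence
$$k\le5L(h+1).\tag{5}$$

*Shrinking $P$.* Differentiating the squared distance to $P_t$ gives
$$t\,h'(t)=-2\,\mathbb E[z\cdot(p-\bar x)]\ge-2k-2|\bar x|\sqrt h\ge-12L(h+1).$$
Integrating from $t_0=1-1/L$ to 1 shows that $h(t_0)=O(L)$. By (5), $k=O(L^2)$ at $t_0$. So, at $t_0$, with probability at least $1/2$ we have $|z|=O(\sqrt L)$ and $\dim E=O(L^2)$.

*From distance to measure.* The vectors $z$ that can arise in this way are covered by $e^{O(L^3)}$ balls of radius $\varrho=e^{-L}/(2L)$. Hence there is a $z_0$ with $|z_0|=O(\sqrt L)$ and $\Pr[|z-z_0|\le\varrho]\ge e^{-O(L^3)}$.

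Under $\gamma$ conditioned on $P$, the distance to any defining hyperplane has density at most $e^L/2$, so its mean is at least $e^{-L}$. Thus $P$ contains the ball of radius $e^{-L}$ around $\bar x$. It follows that $|z-z_0|\le\varrho$ implies $g\in P_{t_1}+z_0$, where $t_1=1-1/(2L)$.

By Cauchy–Schwarz applied to the shifted density, $\gamma(P_{t_1}+z_0)\le\gamma(P_{t_1})^{1/2}e^{|z_0|^2/2}$. Therefore $\gamma(P_{t_1})\ge e^{-O(L^3)}$.

Finally, $t\mapsto\ln\gamma(P_t)$ is concave, because $\gamma$ is log-concave. Interpolating between $t_1$ and 1 gives $\ln\gamma(P_{1-\kappa})\ge\ln\gamma(P)-O(\kappa L^4)$. A small enough $c$ completes the proof. ∎

### A.3. Proof of Theorem 14

*Proof.* Let $a_s$ be the gradient of $X_s$. Projecting onto the span of these gradients, we may assume that $d\le N$. Set
$$\eta=\frac{\delta^2}{100},\qquad R=\Big\lceil4\ln\frac1\eta\Big\rceil,\qquad L=\Big\lceil3\ln\frac1\eta+R\ln(N+1)\Big\rceil,$$
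$$\theta=\frac{\kappa}{512},\qquad\tau=\frac{\theta}{\sqrt{2\ln(RN/\eta)}},$$
where $\kappa=c/L^4$ is as in Lemma 13. Note that $L\ge\ln(4N(R+1))$.

Fix $S$, and let $\mathcal C=\{x:X_s(x)\ge0\text{ for all }s\in S\}$. If $\gamma(\mathcal C)<\eta$, then $\mathbf 1_{\mathcal C}$ is within $\delta$ of 0. So assume that $\gamma(\mathcal C)\ge\eta$.

*A procedure for deciding whether $g\in\mathcal C$.* Let $\Omega=(g,G_1,\dots,G_R)$ consist of independent standard Gaussian vectors. The procedure keeps a set $J\subseteq S$ of indices whose values $X_j(g)$ it has read, and a polytope $P$ in the space of $\Omega$. Initially $J=\varnothing$ and $P=\{g\in\mathcal C\}$.

The values read confine $\Omega$ to an affine subspace, the *slice*, which carries a standard Gaussian measure. Let $p$ be the measure of $P$ in the slice, and let $\mu$ be the slice measure conditioned on $P$.

Let $\Pi_J$ be the projection onto the orthogonal complement of $\{a_j:j\in J\}$, and let $\sigma_s=|\Pi_Ja_s|$. Call $s\in S$ *open* if $\sigma_s>0$. Round $r=1,\dots,R$ has two phases.

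1. *Read.* While some open $s$ has $\mathbb E_\mu[X_s]\le\sigma_s/256$, read $X_s(g)$ for the first such $s$ and add $s$ to $J$.
2. *Test.* Check whether $X_s(g)+\tau\,(\Pi_Ja_s)\cdot G_r\ge\theta\sigma_s$ for every open $s$. The outcome is either the first violated index or "none". Intersect $P$ with the at most $N$ halfspaces that describe this outcome. Accept if the outcome is "none".

The procedure rejects as soon as $p<e^{-L}$ or $|J|\ge L$. It also rejects if all $R$ rounds end without acceptance.

*False acceptance.* At a test we have $p>0$. Each non-open $X_s$ is constant on the slice, so it is non-negative. Accepting a point $g\notin\mathcal C$ therefore requires $\tau(\Pi_Ja_s)\cdot G_r>\theta\sigma_s$ for some round $r$ and some open $s$. The vector $G_r$ is independent of the set $J$ used in round $r$. So this has probability at most $RNe^{-\theta^2/(2\tau^2)}=\eta$.

*False rejection.* Condition on $g\in\mathcal C$. By induction on the steps, the law of $\Omega$ given the values read and the test outcomes is $\mu$. Let $b$ be the number of tests made so far. We claim that
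$$M=2^{|J|}\,(N+1)^{-b/2}\,p^{-1/2}$$
is a supermartingale. Write $p'$ for the value of $p$ after a step.

In a test, an outcome of probability $q$ has $p'=qp$. There are at most $N+1$ outcomes, so $\mathbb E\sqrt{p/p'}=\sum\sqrt q\le\sqrt{N+1}$.

In a read, let $f_0$ and $f_1$ be the densities of $X_s$ under the slice measure and under $\mu$. Then $p'/p=f_1/f_0$, so $\mathbb E\sqrt{p/p'}=\int\sqrt{f_0f_1}$. The interval $[0,\sigma_s/16]$ has $f_0$-mass at most $1/16$. By Markov's inequality, its complement has $f_1$-mass at most $1/16$. Cauchy–Schwarz on each part gives $\int\sqrt{f_0f_1}\le1/2$. This proves the claim.

Initially $M\le\eta^{-1/2}$. By the maximal inequality, with probability at least $1-\eta$ we always have $M\le\eta^{-3/2}$, and hence $2^{|J|}p^{-1/2}\le e^{L/2}$. In that case $p\ge e^{-L}$ and $|J|<L$ throughout, so the procedure does not reject early.

At each test, Lemma 13 applies to $P$ in the slice. So, with $\mu$-probability at least $1/2$, every open $s$ has $X_s(g)\ge\kappa\sigma_s/256=2\theta\sigma_s$. The vector $G_r$ is still independent under $\mu$, so the test accepts with probability at least $(1-\eta)/2\ge1/4$. The probability of rejection is thus at most $\eta+(3/4)^R\le2\eta$. In total, the procedure errs with probability at most $3\eta$.

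*From the procedure to a subspace.* Let $Y_r=g+\tau G_r$. The quantity tested in round $r$ equals $X_s\big((I-\Pi_J)g+\Pi_JY_r\big)$, and $(I-\Pi_J)g$ is determined by the values read.

For a fixed $J$, write $g=(u,v)$, where $u$ is the component in the span of $\{a_j:j\in J\}$. The indicator $F_J$ of accepting with final set $J$ is a function of $u$ and $Y_1,\dots,Y_R$ only. Let $h_J=\mathbb E[F_J\mid g]$. Then
$$\Big\|\mathbf 1_{\mathcal C}-\sum_{|J|\le L}h_J\Big\|\le\sqrt{3\eta}.$$

The average of the $Y_r$ has correlation $\rho=(1+\tau^2/R)^{-1/2}$ with $g$ in each coordinate. The deviations of the $Y_r$ from their average are independent of both. So, in the variable $v$, the function $h_J$ is the Ornstein–Uhlenbeck operator with correlation $\rho$ applied to a function bounded by 1. Its Hermite terms of degree more than $\Delta$ in $v$ therefore have total norm at most $\rho^\Delta$.

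To control the dependence on $u$, let $T$ be the Ornstein–Uhlenbeck operator in all variables with correlation $1-\lambda$, where $\lambda=(\eta/N)^2$. This noise changes each indicator $\mathbf 1[X_s\ge0]$ with probability at most $\sqrt\lambda$. Hence $\|T\mathbf 1_{\mathcal C}-\mathbf 1_{\mathcal C}\|\le\sqrt\eta$, and $\sum_JTh_J$ is within $3\sqrt\eta<\delta/2$ of $\mathbf 1_{\mathcal C}$.

From each $Th_J$, delete the Hermite terms of degree more than $\Delta$ in $v$ or more than $\Delta'$ in $u$. The error is at most $\rho^\Delta+(1-\lambda)^{\Delta'}$. We can make this at most $\delta/(2(N+1)^L)$ with $\Delta=\mathrm{polylog}(N/\delta)$ and $\Delta'=\mathrm{poly}(N/\delta)$.

What remains of $Th_J$ lies in a space of polynomials of dimension at most $(\Delta'+1)^L(N+1)^\Delta$. This space depends on $J$ but not on $S$. The sum of these spaces over the at most $(N+1)^L$ sets $J\subseteq[N]$ with $|J|\le L$ is within $\delta$ of $\mathbf 1_{\mathcal C}$ for every $S$, and it has the claimed dimension. ∎
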